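\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}

\title{Convergence of Bayesian ADMM and Divergence of Partitioned Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
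\maketitle

\begin{abstract}
Federated variational inference approximates a Bayesian posterior from data that stay with the clients. Partitioned variational inference (PVI) and Bayesian ADMM do this by exchanging Gaussian factors. Their fixed points are understood, but their convergence on non-conjugate models has been open. We prove that Bayesian ADMM converges without any convexity or smoothness. For nonnegative measurable losses of polynomial growth, which include those of ReLU networks, and a penalty above an explicit threshold, the whole sequence converges almost surely to a stationary point, and $\mathcal O(\epsilon^{-2})$ rounds give an $\epsilon$-stationary point. The result covers full and diagonal covariances, partial participation, and any number of local natural gradient steps. For smooth log-concave likelihoods, we obtain a global linear rate that does not depend on the dimension. The penalty thresholds have the right order in the range of the losses and in their smoothness constant. In contrast, PVI can cycle forever on a log-concave model with two clients, and on a model with bounded smooth losses no amount of damping makes it converge. The analysis carries the client-side multiplier argument of Hytla, Nghia, Phan and Rice from federated matrix completion to the Kullback--Leibler geometry.
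\end{abstract}

\section{Introduction}

Estimates of uncertainty matter in medical prediction, in continual learning, and wherever a model must act on few data. Bayesian inference supplies them, but the posterior can rarely be computed. Variational inference (VI) replaces it by the closest member of a tractable family.

Let $\cQ$ be a family of Gaussian distributions on $\R^d$, let $\pi_0\in\cQ$ be a prior, and let $\ell$ be a loss, usually a negative log-likelihood. When all data are in one place, VI solves
\[
\min_{q\in\cQ}\quad \E_q\ell+\KL(q\|\pi_0).
\]
In federated learning the data are divided among $n$ clients, and only client $i$ can evaluate its loss $\ell_i$. A server must then coordinate the solution of
\begin{equation}\label{model}
\min_{q\in\cQ}\quad F(q):=\sum_{i=1}^n\E_q\ell_i+\KL(q\|\pi_0).
\end{equation}

In partitioned variational inference (PVI) \cite{bui,ashman}, each client summarizes its loss by a Gaussian factor and refits this factor by solving a local VI problem. Bayesian ADMM \cite{mollenhoff} treats the factors as Lagrange multipliers and adds Kullback--Leibler (KL) penalties. The fixed points of both methods are stationary points of \eqref{model}. To our knowledge, neither method has a convergence guarantee for non-conjugate models once the covariance is learned, even for Bayesian logistic regression. We ask whether they converge.

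There are three obstacles. First, the KL divergence has no triangle inequality. Second, the expected losses need not be smooth relative to it on all of $\cQ$. Third, the updates divide one Gaussian by another, so even the existence of the next iterate requires proof.

Our starting point is the analysis of federated matrix completion by Hytla, Nghia, Phan and Rice \cite{hytla}. In their method each client updates its multiplier \emph{before} the server moves. The multiplier is then determined by the client's last two inner iterates, however long the client has been idle. As a result, the augmented Lagrangian, corrected by a term that records the inner steps, is a Lyapunov function under random participation. We show that this mechanism also works in the KL geometry. The new ingredient is a bound on the linearization error of an expected loss by the square of a true metric that the KL divergence dominates. We use a local Fisher metric for general losses and the Wasserstein metric for smooth convex ones. We assume neither bounded iterates nor a lower bound on the Lagrangian.

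For nonnegative measurable losses of polynomial growth, we prove that Bayesian ADMM with a large enough penalty is well defined and converges almost surely to a single stationary point (Theorem~\ref{t:as}). It needs $\mathcal O(\epsilon^{-2})$ rounds to make the natural gradient smaller than $\epsilon$ (Theorem~\ref{t:rate}). For bounded losses, the penalty and the number of rounds are independent of $d$. For convex losses with $L_i$-Lipschitz gradients, penalties of order $L_i$ give global linear convergence (Theorem~\ref{t:linear}). All three theorems include the exact, fully synchronous method of \cite{mollenhoff}, started from the prior.

Finally, we give counterexamples. PVI fails on a model with bounded smooth losses for every damping factor, schedule and initialization (Theorem~\ref{t:nofixed}). It also fails on log-concave models (Theorem~\ref{t:cycle}). The dependence of our penalties on the range and on the smoothness of the losses cannot be improved beyond constant factors (Section~\ref{s:penalty}).

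\section{Related Work}

We discuss federated VI, centralized Gaussian VI, and nonconvex splitting methods.

PVI was introduced in \cite{bui} and developed in \cite{ashman}. These works characterize its fixed points and use damping to stabilize it. Swaroop, Khan and Doshi-Velez \cite{swaroop} noticed its resemblance to ADMM. The closest work to ours is that of M\"ollenhoff, Swaroop, Doshi-Velez and Khan \cite{mollenhoff}. They introduced Bayesian ADMM, showed that its multipliers are negative natural gradients after exact local solves, and obtained convergence in one round for quadratic losses. A different primal--dual method for mean-field VI is analyzed in \cite{lyu}. Dehaene and Barthelm\'e \cite{dehaene} showed that expectation propagation behaves like Newton's method for concentrated distributions and can diverge for that reason. We borrow this point of view in Section~\ref{s:logconcave}.

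In the centralized case, $F$ is convex in the mean and a square root of the covariance when the losses are convex \cite{challis,domke}. Bures--Wasserstein gradient methods use this convexity \cite{lambert,diao}. The rate in \cite{diao} has a better dependence on the condition number than Theorem~\ref{t:linear}, but it concerns a different algorithm and requires smooth losses. Natural gradient VI is analyzed in \cite{wu,sun,fisherrao}. In particular, \cite{sun} uses relative smoothness on a bounded parameter set, onto which the iterates are projected. None of these methods has the client subproblems and stale factors studied here. The description of the natural gradient as a least-squares projection is due to Salimans and Knowles \cite{salimans}.

The augmented Lagrangian is a standard Lyapunov function for nonconvex ADMM \cite{hong}, and client-side multiplier updates also appear in \cite{acar}. From \cite{hytla} we take their combination with finitely many linearized steps and idle clients. These analyses use Euclidean penalties and Lipschitz gradients. Bregman variants of ADMM have been analyzed for convex problems \cite{wang} and for the Bethe variational problem \cite{khoo}. Incremental majorization methods \cite{mairal,latafat} also descend under every sampling order, and our use of the \L ojasiewicz inequality follows \cite{bolte,latafat}. The Bregman method in \cite{latafat} assumes global relative smoothness and has no multiplier step.

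In short, the earlier theory covers either other algorithms or conjugate models. We analyze Bayesian ADMM and PVI themselves on non-conjugate models.

\section{Notations and Preliminaries}

Write $[n]=\{1,\dots,n\}$. Fix a partition of the $d$ coordinates into blocks. Let $\cT$ be the space of polynomials of degree at most two with block-diagonal Hessian, and let $\cQ$ be the set of nondegenerate Gaussian densities $q$ with $\log q\in\cT$. A single block gives full covariances, and $d$ blocks give the mean-field family. The covariance of $q$ is $\Sigma_q$. The algorithms below commute with blockwise affine changes of variables, so we take $\pi_0=N(0,I)$. All losses are Borel functions whose absolute value grows at most polynomially.

We write $g\equiv h$ if $g-h$ is constant. The class of $\log q$ in $\cT/\R$ is the natural parameter of $q$, and it gives $\cQ$ its topology. The map $q\mapsto\E_q\ell$ is real analytic in this parameter, since it is a ratio of Laplace transforms. The sublevel sets of $\KL(\cdot\|q)$ in $\cQ$ are compact. For $h\in\cT$, let $q[h]$ be the density proportional to $qe^h$, when it exists. We set
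\[
\|g\|_q:=\operatorname{Var}_q(g)^{1/2},\qquad J(q,r):=\KL(q\|r)+\KL(r\|q)=(\E_q-\E_r)\log(q/r).
\]
Taylor's formula for $t\mapsto\log\E_qe^{th}$ gives, for $t\ge0$,
\begin{equation}\label{kl}
\KL(q\|q[th])=\int_0^t(t-\tau)\|h\|_{q[\tau h]}^2\,d\tau,\qquad
\KL(q[th]\|q)=\int_0^t\tau\|h\|_{q[\tau h]}^2\,d\tau .
\end{equation}
Let $\Pi_q$ be the orthogonal projection of $L^2(q)$ onto $\cT$.

\begin{definition}[Natural gradient]
The natural gradient of $F$ at $q$ is
\[
G(q):=\log(q/\pi_0)+\sum_{i=1}^n\Pi_q\ell_i .
\]
We call $q$ \emph{$\epsilon$-stationary} if $\|G(q)\|_q\le\epsilon$, and \emph{stationary} if $\|G(q)\|_q=0$.
\end{definition}

For $h\in\cT$, the derivative of $F(q[th])$ at $t=0$ is $\Cov_q(G(q),h)$. Thus $\|G(q)\|_q$ is the length of the gradient of $F$ in the Fisher metric. The linearization error of a loss is
\[
D_\ell(r,q):=\E_r[\ell-\Pi_q\ell].
\]
It is not globally controlled by the KL divergence. For $\ell(x)=x^4$, $q=N(0,1)$ and $r=N(m,1)$, it equals $m^4$, while $\KL(r\|q)=m^2/2$. We therefore work on subsets of $\cQ$.

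\begin{definition}[$\Lambda$-regular]
A loss $\ell$ is \emph{$\Lambda$-regular} on $\cN\subset\cQ$ if there is a metric $\dd$ on $\cN$ such that
\[
\dd(r,q)^2\le\KL(r\|q)\quad\text{and}\quad |D_\ell(r,q)|\le\Lambda\,\dd(r,q)^2\qquad\text{for all }q,r\in\cN .
\]
\end{definition}

For $V\in\cQ$, define
\[
\cN(V):=\{V[h]:h\in\cT,\ \|h\|_V\le1/10\},\qquad \dd_V(q,r):=\tfrac12\|\log(q/r)\|_V .
\]

\begin{lemma}\label{l:geometry}
Let $V\in\cQ$ and $g,h\in\cT$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\E_V(g-\E_Vg)^4\le15\|g\|_V^4$.
\item If $\|h\|_V<1/\sqrt2$, then $V[h]$ exists. If $q\in\cN(V)$, then $\frac56\|g\|_V\le\|g\|_q\le\frac65\|g\|_V$.
\item If $q,r\in\cN(V)$, then $\dd_V(q,r)^2\le\KL(q\|r)\le3\,\dd_V(q,r)^2$.
\item If $q\in\cQ$ and $\min\{\KL(V\|q),\KL(q\|V)\}<1/400$, then $q\in\cN(V)$.
\item If $q,r\in\cQ$ and $\KL(V\|q)+\KL(q\|r)\le10^{-3}$, then $q,r\in\cN(V)$.
\end{enumerate}
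\end{lemma}

\begin{proof}
(a) Under $V$, the function $g$ is a constant plus $\sum_j(\frac12a_j\xi_j^2+b_j\xi_j)$, with independent standard normal $\xi_j$. The $j$-th summand has variance $v_j=\frac12a_j^2+b_j^2$, third cumulant $a_j^3+3a_jb_j^2$, and fourth cumulant $3a_j^4+12a_j^2b_j^2\le12v_j^2$. So the fourth central moment of $g$ is at most $(12+3)(\sum_jv_j)^2$.

(b) Since $(a^3+3ab^2)^2\le(a^2+2b^2)^3$, the third cumulant of $g$ is at most $2\sqrt2\|g\|_V^3$ in absolute value. Hence twice the log-partition function of $\cQ$ is standard self-concordant, with local norm $\sqrt2\|\cdot\|_V$. For such a function, a step of local norm $t<1$ stays in the domain and changes the local norm by a factor between $1-t$ and $(1-t)^{-1}$ \cite[Section~5.1]{nesterov}. Finally, $1-\sqrt2/10>5/6$.

(c) The segment between the natural parameters of $q$ and $r$ lies in $\cN(V)$. By \eqref{kl} and (b), $\KL(q\|r)$ lies between $2(5/6)^2\dd_V(q,r)^2$ and $2(6/5)^2\dd_V(q,r)^2$.

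(d) If $q\notin\cN(V)$, the segment from $V$ to $q$ contains a point of $\cN(V)$ at distance $1/20$ from $V$. Both divergences are at least $1/400$ there by (c), and they increase along the segment by \eqref{kl}.

(e) By (d), $q\in\cN(V)$ and $r\in\cN(q)$. By (b), (c) and the Cauchy--Schwarz inequality,
\[
\|\log(r/V)\|_V\le2\sqrt{\KL(V\|q)}+2.4\sqrt{\KL(q\|r)}\le\sqrt{9.76\cdot10^{-3}}<1/10.\qedhere
\]
\end{proof}

The next lemma replaces smoothness by a bound on the standard deviation of the loss.

\begin{lemma}\label{l:rough}
Suppose that $\|\ell\|_q\le\sigma$ for all $q\in\cN(V)$. Then, for $q,r\in\cN(V)$,
\[
\|\Pi_q\ell\|_V\le1.2\,\sigma,\qquad \|\Pi_r\ell-\Pi_q\ell\|_V\le12\,\sigma\,\dd_V(q,r),
\]
and $\ell$ is $20\sigma$-regular on $\cN(V)$ with the metric $\dd_V$.
\end{lemma}

\begin{proof}
The first bound follows from $\|\Pi_q\ell\|_q\le\|\ell\|_q$ and Lemma~\ref{l:geometry}(b).

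Put $h=\log(r/q)$, $\delta=\dd_V(q,r)$, $q_t=q[th]$, $s_t=\Pi_{q_t}\ell$ and $h_t=h-\E_{q_t}h$. For every $g\in\cT$ we have $\E_{q_t}[(\ell-s_t)g]=0$. Differentiating in $t$ gives
\[
\E_{q_t}[\dot s_t\,g]=\E_{q_t}[(\ell-s_t)\,g\,h_t].
\]
The choice $g=1$ shows that $\E_{q_t}\dot s_t=0$. The choice $g=\dot s_t$, H\"older's inequality and Lemma~\ref{l:geometry}(a) give $\|\dot s_t\|_{q_t}\le\sqrt{15}\,\sigma\|h\|_{q_t}$. By Lemma~\ref{l:geometry}(b),
\[
\|\dot s_t\|_V\le1.44\sqrt{15}\,\sigma\cdot2\delta\le12\sigma\delta .
\]
Integration over $t\in[0,1]$ proves the second bound. Since $\E_r\ell=\E_rs_1$,
\[
D_\ell(r,q)=\int_0^1(\E_{q_1}-\E_{q_t})\dot s_t\,dt=\int_0^1\!\!\int_t^1\Cov_{q_\tau}(\dot s_t,h)\,d\tau\,dt .
\]
Its absolute value is at most $\frac12\cdot1.44\cdot12\sigma\delta\cdot2\delta\le20\sigma\delta^2$. Lemma~\ref{l:geometry}(c) gives the other requirement of regularity.
\end{proof}

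Smooth convex losses are regular on a much larger set. Let $\cW_2$ be the quadratic Wasserstein distance. Talagrand's inequality \cite{talagrand} states that, for Gaussian $q$,
\begin{equation}\label{talagrand}
\cW_2(r,q)^2\le2\|\Sigma_q\|_{\rm op}\,\KL(r\|q).
\end{equation}

\begin{lemma}\label{l:convex}
Let $\ell$ be convex with $L$-Lipschitz gradient. For all $q,r\in\cQ$,
\[
0\preceq\nabla^2\Pi_q\ell\preceq LI,\qquad |D_\ell(r,q)|\le\tfrac L2\cW_2(r,q)^2 .
\]
In particular, $\ell$ is $2L$-regular on $\{q\in\cQ:\Sigma_q^{-1}\succeq\frac12I\}$ with the metric $\cW_2/2$.
\end{lemma}

\begin{proof}
Let $\psi=\ell-\Pi_q\ell$, which is orthogonal to $\cT$ in $L^2(q)$. The function $\partial_jq/q$ belongs to $\cT$, and so does $\partial_j\partial_lq/q$ when $j,l$ are in the same block. Integration by parts shows that $\E_q\nabla\psi=0$ and that $\nabla^2\Pi_q\ell$ is the block-diagonal part of $\E_q\nabla^2\ell$. This proves the first claim. It also gives $-LI\preceq\nabla^2\psi\preceq LI$ almost everywhere.

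The optimal transport map from $q$ to $r$ is $x\mapsto x+v(x)$, where $v$ is affine with block-diagonal linear part. Hence
\[
\bigl|\E_r\psi-\E_q\psi-\E_q\langle\nabla\psi,v\rangle\bigr|\le\tfrac L2\cW_2(r,q)^2 .
\]
Here $\E_q\psi=0$. Also $\E_q\langle\nabla\psi,v\rangle=-\E_q[\psi\,(\operatorname{div}v+\langle v,\nabla\log q\rangle)]=0$, because the factor in parentheses belongs to $\cT$. The last claim follows from \eqref{talagrand}.
\end{proof}

The only randomness is in the sets $S_k\subset[n]$ of active clients. Let $\mathcal F_k$ be generated by $S_0,\dots,S_{k-1}$, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. We use the following standard form of the conditional Borel--Cantelli lemma.

\begin{lemma}\label{l:bc}
Let $\xi_k\in[0,b]$ be $\mathcal F_{k+1}$-measurable. If $\sum_k\xi_k<\infty$ almost surely, then $\sum_k\E_k\xi_k<\infty$ almost surely.
\end{lemma}

\begin{proof}
The event $A_k=\{\sum_{j<k}\xi_j\le M\}$ belongs to $\mathcal F_k$. So $\E\sum_k1_{A_k}\E_k\xi_k=\E\sum_k1_{A_k}\xi_k\le M+b$. The conclusion therefore holds on $\{\sum_k\xi_k\le M\}$, and we let $M\to\infty$.
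\end{proof}

\section{Algorithm Description and Convergence Analysis}

\subsection{Algorithm Description}

The server holds $V\in\cQ$. Client $i$ holds a copy $W_i\in\cQ$, a multiplier $Y_i\in\cT$ and a penalty $\rho_i>0$. Put $\bar\rho=\sum_i\rho_i$. One round of Bayesian ADMM \cite{mollenhoff} is
\begin{align}
W_i^{k+1}&\in\argmin_{q\in\cQ}\ \E_q[\ell_i+Y_i^k]+\rho_i\KL(q\|V^k),\label{local}\\
Y_i^{k+1}&=Y_i^k+\rho_i\log(W_i^{k+1}/V^k),\label{dual}\\
V^{k+1}&=\argmin_{q\in\cQ}\ \KL(q\|\pi_0)+\sum_{i=1}^n\bigl[-\E_qY_i^{k+1}+\rho_i\KL(q\|W_i^{k+1})\bigr].\notag
\end{align}
The last step has the closed form
\begin{equation}\label{server}
(1+\bar\rho)\log V^{k+1}\equiv\log\pi_0+\sum_{i=1}^n\bigl[Y_i^{k+1}+\rho_i\log W_i^{k+1}\bigr],
\end{equation}
provided that the right side has a negative definite Hessian.

Problem \eqref{local} has no closed form in general. Following \cite{hytla}, we also allow a fixed number $N$ of linearized steps. Replacing $\ell_i$ by $\Pi_q\ell_i$ in \eqref{local} gives the minimizer
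\[
T_i^k(q):=V^k\bigl[-(\Pi_q\ell_i+Y_i^k)/\rho_i\bigr].
\]
This is a natural gradient step of size $1/\rho_i$ on the local objective. Algorithm~\ref{alg} contains both versions. The variable $Z_i$ records where the loss was last linearized.

\begin{algorithm}[ht]
\caption{Bayesian ADMM with partial participation}\label{alg}
\DontPrintSemicolon
\KwIn{$\rho_i>0$, $V^0=W_i^0=\pi_0$, $Y_i^0=0$, and $N\ge1$ for the linearized version.}
\For{$k=0,1,2,\dots$}{
\textbf{[Active clients]} The clients in $S_k\subset[n]$ receive $V^k$, where $S_0=[n]$.\;
\textbf{[Local update]} Each $i\in S_k$ performs one of the following.\;
\quad\emph{Exact version:} compute $W_i^{k+1}$ by \eqref{local} and set $Z_i^{k+1}=W_i^{k+1}$.\;
\quad\emph{Linearized version:} set $W_i^{k,0}=V^k$ and $W_i^{k,l}=T_i^k(W_i^{k,l-1})$ for $l\in[N]$,\;
\qquad then set $W_i^{k+1}=W_i^{k,N}$ and $Z_i^{k+1}=W_i^{k,N-1}$.\;
\textbf{[Multiplier update]} Each $i\in S_k$ applies \eqref{dual} and uploads $(W_i^{k+1},Y_i^{k+1})$. The other clients keep $(W_i,Y_i,Z_i)$.\;
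\textbf{[Server update]} The server computes $V^{k+1}$ by \eqref{server}.\;
}
\end{algorithm}

\begin{remark}[A safeguard]\label{r:safe}
For convex losses under partial participation, the following test lets us use small penalties. If
\[
\rho_i\Sigma_{W_i^{k+1}}^{-1}-\nabla^2Y_i^{k+1}\succeq\tfrac34\rho_iI
\]
fails, the client resets $W_i^{k+1}=Z_i^{k+1}=V^k$ and $Y_i^{k+1}=-\Pi_{V^k}\ell_i$ before uploading. The safeguard is off unless we say otherwise.
\end{remark}

\subsection{Convergence Analysis}

For $b\ge0$, define
\[
\sigma_i(b):=\sup\{\|\ell_i\|_q:\ q\in\cN(V),\ \KL(V\|\pi_0)\le b\},\qquad \Delta:=F(\pi_0)+\sum_{i=1}^n\sigma_i(0).
\]
The Gaussians in the supremum have bounded means and covariances, so these numbers are finite. They depend only on the model.

\begin{assumption}\label{a:loss}
One of the following holds.
\begin{enumerate}[label={\rm(\Alph*)}]
\item Each $\ell_i$ is nonnegative, $\Delta>0$, and $\rho_i\ge2000(\sigma_i+\Delta)$, where $\sigma_i:=\sigma_i(2\Delta)$.
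\item Each $\ell_i$ is convex with $L_i$-Lipschitz gradient, and $\rho_i\ge200L_i$. Either $S_k=[n]$ for all $k$, or the safeguard is on. We put $\kappa=\sum_iL_i$.
\end{enumerate}
\end{assumption}

In (A), the condition $\Delta>0$ only excludes the case where all losses vanish almost everywhere. If $0\le\ell_i\le B$, then $\sigma_i\le B/2$ and $\Delta\le3nB/2$, so $\rho_i=4000nB$ suffices in every dimension. We have not optimized the numerical constants.

\begin{assumption}\label{a:sampling}
There is $p_{\min}>0$ such that $\mathbb P(i\in S_k\mid\mathcal F_k)\ge p_{\min}$ for all $i\in[n]$ and $k\ge1$.
\end{assumption}

We begin with the counterpart of the multiplier identity of \cite{hytla}. For exact solves it appears in \cite{mollenhoff}.

\begin{lemma}\label{l:dual}
As long as the iterates exist, the local update satisfies $W_i^{k+1}=T_i^k(Z_i^{k+1})$, before any reset. For all $i\in[n]$ and $k\ge1$,
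\begin{equation}\label{identity}
Y_i^k\equiv-\Pi_{Z_i^k}\ell_i,\qquad\text{and hence}\qquad T_i^k(Z_i^k)=V^k .
\end{equation}
\end{lemma}

\begin{proof}
In the linearized version the first claim holds by definition. In the exact version, write $W=W_i^{k+1}$. Differentiating \eqref{local} along $W[th]$ gives
\[
\Cov_W\bigl(\ell_i+Y_i^k+\rho_i\log(W/V^k),\,h\bigr)=0\qquad\text{for all }h\in\cT,
\]
which means $W=T_i^k(W)$. Substituting the first claim in \eqref{dual} gives \eqref{identity} for each active client. A reset also gives \eqref{identity}, and an idle client changes neither side. Every client is active in round $0$.
\end{proof}

For $k\ge1$ and $q\in\cQ$, define
\begin{align*}
\Gamma_i^k(q)&:=\KL(q\|W_i^k)+\KL(W_i^k\|Z_i^k),\\
\cE_i^k(q)&:=\rho_i\Gamma_i^k(q)-D_{\ell_i}(q,Z_i^k),\\
\cL^k(q)&:=F(q)+\sum_{i=1}^n\cE_i^k(q).
\end{align*}
We call $\cE_i^k$ the \emph{excess} of client $i$. In the exact version, \eqref{identity} shows that $\cL^k$ is the augmented Lagrangian
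\[
\KL(q\|\pi_0)+\sum_{i=1}^n\bigl[\E_{W_i^k}\ell_i+(\E_{W_i^k}-\E_q)Y_i^k+\rho_i\KL(q\|W_i^k)\bigr].
\]
In the linearized version, the term $\KL(W_i^k\|Z_i^k)$ records the last inner step. In both versions, \eqref{identity} and \eqref{server} give
\begin{equation}\label{minimizer}
\cL^k(q)=\cL^k(V^k)+(1+\bar\rho)\,\KL(q\|V^k).
\end{equation}
We abbreviate
\[
e_k:=\sum_{i=1}^n\cE_i^k(V^k),\qquad \Phi_k:=\cL^k(V^k)=F(V^k)+e_k .
\]
The central step is that a client at least halves its excess whenever it is active.

\begin{lemma}\label{l:half}
Let $k\ge1$. Suppose that $\ell_i$ is $\Lambda$-regular on a set $\cN$ that contains $W_i^k$ and $Z_i^k$, and that $\rho_i\ge100\Lambda$.
\begin{enumerate}[label={\rm(\alph*)}]
\item For $q\in\cN$, we have $0.98\rho_i\Gamma_i^k(q)\le\cE_i^k(q)\le1.02\rho_i\Gamma_i^k(q)$.
\item If $i\in S_k$ and $\cN$ contains $V^k$ and all Gaussians produced by the local update, then $\cE_i^{k+1}(V^k)\le\frac12\cE_i^k(V^k)$.
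\end{enumerate}
\end{lemma}

\begin{proof}
We drop the indices $i,k$ and mark updated quantities by $+$. The triangle inequality gives $\dd(q,Z)^2\le2\Gamma(q)$. Hence $|D(q,Z)|\le2\Lambda\Gamma(q)$, which proves (a).

A reset gives $\cE^+(V)=0$, so for (b) we may assume that none occurs. Since $\rho\log(Tq/Tr)\equiv\Pi_r\ell-\Pi_q\ell$,
\begin{equation}\label{four}
\rho J(Tq,Tr)=D(Tr,r)-D(Tr,q)-D(Tq,r)+D(Tq,q).
\end{equation}
Take $r=Z$, so that $Tr=V$ by \eqref{identity}. For $q,Tq\in\cN$, put $a=\dd(V,Z)$, $u=\dd(V,q)$ and $b=\dd(V,Tq)$. Then
\begin{equation}\label{ball}
2\rho b^2\le\rho J(Tq,V)\le\Lambda\bigl[a^2+u^2+(a+b)^2+(u+b)^2\bigr]\le\Lambda(3a^2+3u^2+4b^2).
\end{equation}
Thus $196b^2\le3a^2+3u^2$. This implies $b\le a$ if $u\le a$, and also if $u=b$. The first case applies inductively to the inner iterates, which start at $V$. The second applies to an exact solution. So every Gaussian produced by the local update is within distance $a$ of $V$.

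Now \eqref{ball} with $q=Z^+$ gives $\rho\KL(V\|W^+)\le10\Lambda a^2$. Next, $Z^+=Tr$ for some $r$ within distance $a$ of $V$. Indeed, take $r=Z$ if $N=1$, $r=W^{k,N-2}$ if $N\ge2$, and $r=Z^+$ in the exact version. With this $r$ and $q=Z^+$, the second term on the right of \eqref{four} vanishes, and each of the others is at most $4\Lambda a^2$. Hence $\rho\KL(W^+\|Z^+)\le12\Lambda a^2$. Finally, $|D(V,Z^+)|\le\Lambda a^2$. Adding the three bounds,
\[
\cE^+(V)\le23\Lambda a^2\le0.46\rho\,\Gamma(V)\le\tfrac12\cE(V).\qedhere
\]
\end{proof}

We next show that the iterates exist and never leave the sets on which the losses are regular. This holds for every participation sequence.

\begin{lemma}\label{l:descent}
Under Assumption~\ref{a:loss}, Algorithm~\ref{alg} is well defined. For all $k\ge1$, we have $\cE_i^k(V^k)\ge0$ and
\begin{equation}\label{descent}
\Phi_{k+1}\le\Phi_k-\frac12\sum_{i\in S_k}\cE_i^k(V^k).
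\end{equation}
Under {\rm(A)}, $\Phi_k\le\Delta$ and $W_i^k,Z_i^k,W_i^{k+1},Z_i^{k+1}\in\cN(V^k)$. Under {\rm(B)}, with $s=1+2\kappa$,
\begin{equation}\label{precision}
\tfrac34I\preceq\Sigma_{V^k}^{-1}\preceq sI,\qquad \tfrac12I\preceq\Sigma_{W_i^k}^{-1},\ \Sigma_{Z_i^k}^{-1}\preceq2sI .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{minimizer}, $\Phi_{k+1}\le\cL^{k+1}(V^k)$. So \eqref{descent} follows once the iterates exist and Lemma~\ref{l:half} applies.

\medskip\noindent\textbf{Case (A).} Call $q$ \emph{$k$-admissible} if
\[
\KL(q\|\pi_0)\le2\Delta\qquad\text{and}\qquad\Gamma_i^k(q)\le10^{-3}\quad\text{for all }i .
\]
For such $q$, Lemma~\ref{l:geometry}(e) gives $W_i^k,Z_i^k\in\cN(q)$. By Lemma~\ref{l:rough}, Lemma~\ref{l:half} applies on $\cN(q)$ with $\Lambda=20\sigma_i$. If in addition $\cL^k(q)\le\Delta$, then part (a) of that lemma and $\ell_i\ge0$ give
\begin{equation}\label{strict}
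\KL(q\|\pi_0)\le F(q)\le\Delta,\qquad \Gamma_i^k(q)\le\frac{\Delta}{0.98\rho_i}<10^{-3}.
\end{equation}
So the inequalities that define admissibility are then strict.

We prove by induction that $V^k$ is $k$-admissible and $\Phi_k\le\Delta$ for all $k\ge1$. Suppose that this holds for $k$, or that $k=0$, and write $V=V^k$. In both cases $F(V)\le\Delta$, $W_i^k\in\cN(V)$ and $\|Y_i^k\|_V\le1.2\sigma_i$.

\emph{The local update stays in $\cN(V)$.} For $q\in\cN(V)$ we have $\|\Pi_q\ell_i+Y_i^k\|_V/\rho_i\le2.4\sigma_i/\rho_i<1/10$. So $T_i^k$ maps $\cN(V)$ into itself, which settles the linearized version. For the exact version, let $U=V[-Y_i^k/\rho_i]\in\cN(V)$. Up to a constant, the objective in \eqref{local} is $\E_q\ell_i+\rho_i\KL(q\|U)$. It has compact sublevel sets, so a minimizer $W$ exists. Comparing $W$ with $V$ and using Lemma~\ref{l:geometry}(c),
\[
\KL(W\|U)\le\frac{\E_V\ell_i}{\rho_i}+\KL(V\|U)\le\frac{\Delta+\sigma_i}{\rho_i}\le\frac1{2000}.
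\]
Lemma~\ref{l:geometry}(b)--(d) now give $\|\log(W/V)\|_V\le2.4/\sqrt{2000}+1.2/2000<1/10$.

\emph{The Lagrangian stays below $\Delta$.} For $k\ge1$, Lemma~\ref{l:half}(b) gives $\cL^{k+1}(V)\le\Phi_k\le\Delta$. For $k=0$ we have $Y_i^0=0$, so $W_i^1$ and $Z_i^1$ are within $\dd_{\pi_0}$-distance $0.6\sigma_i(0)/\rho_i$ of $\pi_0$. Lemmas~\ref{l:geometry}(c) and~\ref{l:half}(a) give
\[
\cE_i^1(\pi_0)\le1.02\cdot5.4\,\sigma_i(0)^2/\rho_i\le\sigma_i(0),
\]
and again $\cL^1(V)\le\Delta$. In both cases Lemma~\ref{l:half}(a) gives $\Gamma_i^{k+1}(V)\le\Delta/(0.98\rho_i)$. So $V$ is $(k+1)$-admissible.

\emph{The server step preserves admissibility.} The initial values also satisfy \eqref{server}. Subtracting consecutive instances of \eqref{server} and using \eqref{dual},
\begin{equation}\label{step}
\log\frac{V^{k+1}}{V^k}\equiv\sum_{i\in S_k}\frac{\rho_i}{1+\bar\rho}\Bigl[2\log\frac{W_i^{k+1}}{V^k}-\log\frac{W_i^k}{V^k}\Bigr].
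\end{equation}
The right side has $\|\cdot\|_V$ at most $3/10$, so $V^{k+1}$ exists by Lemma~\ref{l:geometry}(b). Let $q_t\propto(V^k)^{1-t}(V^{k+1})^t$ for $t\in[0,1]$. By \eqref{minimizer} and \eqref{kl}, $\cL^{k+1}(q_t)$ is nonincreasing in $t$, hence at most $\Delta$. The set of $t$ for which $q_t$ is $(k+1)$-admissible contains $0$ and is closed. It is open in $[0,1]$ by \eqref{strict}. Therefore it contains $1$, which completes the induction.

\medskip\noindent\textbf{Case (B).} Put $H_i^k=-\nabla^2Y_i^k$ and $P^k=\Sigma_{V^k}^{-1}$. Lemmas~\ref{l:convex} and~\ref{l:dual} give $0\preceq H_i^k\preceq L_iI$. Suppose that $\frac34I\preceq P^k\preceq sI$, which holds for $k=0$. For every $q$, the precision of $T_i^k(q)$ differs from $P^k$ by at most $L_i/\rho_i\le1/200$ in operator norm. The same holds for $V^k[-Y_i^k/\rho_i]$. Since $\ell_i$ has an affine minorant, \eqref{local} therefore has a minimizer. By Lemma~\ref{l:dual}, all Gaussians produced by the local update have precision between $\frac12I$ and $2sI$. So Lemma~\ref{l:half} applies with $\Lambda=2L_i$.

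It remains to bound $P^{k+1}$. With $B_i^k=H_i^k+\rho_i\Sigma_{W_i^k}^{-1}$, equation \eqref{server} gives
\[
(1+\bar\rho)P^{k+1}=I+\sum_iB_i^{k+1}.
\]
Initially $B_i^0=\rho_iI$. An active client has $B_i^{k+1}=\rho_iP^k+2H_i^{k+1}-H_i^k$, or $B_i^{k+1}=\rho_iP^k+H_i^{k+1}$ after a reset. By induction $B_i^{k+1}\preceq(\rho_is+2L_i)I$ for all $i$, and hence $P^{k+1}\preceq sI$. If the safeguard is on, then $B_i^{k+1}\succeq\frac34\rho_iI$ for all $i$, and hence $P^{k+1}\succeq\frac34I$.

Otherwise all clients are always active. Put $H^k=\sum_iH_i^k$ and $X^k=\bar\rho P^k-H^k$. Then $X^0=\bar\rho I$ and
\[
(1+\bar\rho)X^{k+1}=\bar\rho(I+X^k)+(\bar\rho-1)H^{k+1}\succeq\bar\rho X^k+(\bar\rho-\kappa)I .
\]
By induction $X^{k+1}\succeq(\bar\rho-\kappa)I$, so $P^{k+1}\succeq(1-\kappa/\bar\rho)I\succeq0.995I$.
\end{proof}

Under Assumption~\ref{a:sampling}, inequality \eqref{descent} gives
\begin{equation}\label{expected}
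\E_k\Phi_{k+1}\le\Phi_k-\frac{p_{\min}}2\,e_k .
\end{equation}
We can now prove the main results.

\begin{theorem}[Almost sure convergence]\label{t:as}
Suppose that Assumptions~\ref{a:loss}{\rm(A)} and~\ref{a:sampling} hold. Almost surely, $V^k$ converges to a stationary point $V^*\in\cQ$ of $F$. Moreover, $W_i^k\to V^*$ and $Y_i^k\to-\Pi_{V^*}\ell_i$ modulo constants, for every $i$.
\end{theorem}

\begin{proof}
Since $0\le\Phi_k\le\Delta$, summing \eqref{expected} gives
\begin{equation}\label{sum}
\sum_{k\ge1}\E e_k\le2\Delta/p_{\min}.
\end{equation}
In particular, $e_k\to0$ almost surely. By \eqref{server} and \eqref{identity},
\[
G(V^k)\equiv\sum_{i=1}^n\bigl[\Pi_{V^k}\ell_i-\Pi_{Z_i^k}\ell_i+\rho_i\log(W_i^k/V^k)\bigr].
\]
Write $\Gamma_i=\Gamma_i^k(V^k)$. By Lemmas~\ref{l:rough} and~\ref{l:geometry}(c), the $i$-th summand has $\|\cdot\|_{V^k}$ at most $12\sigma_i\sqrt{2\Gamma_i}+2\rho_i\sqrt{\Gamma_i}\le2.01\rho_i\sqrt{\Gamma_i}$. The Cauchy--Schwarz inequality and Lemma~\ref{l:half}(a) give
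\begin{equation}\label{gradient}
\|G(V^k)\|_{V^k}^2\le2.01^2\,\bar\rho\sum_i\rho_i\Gamma_i\le5\bar\rho\,e_k .
\end{equation}

All $V^k$ lie in the compact set $\mathcal K=\{q:\KL(q\|\pi_0)\le\Delta\}$. On $\mathcal K$, the norms $\|\cdot\|_q$ are uniformly equivalent to a fixed norm on $\cT/\R$. Since $F$ is analytic, it satisfies the uniform \L ojasiewicz inequality (see \cite{bolte}): for each $c\in\R$ there are $\theta\in[\frac12,1)$ and $C,\eta>0$ such that
\[
|F(q)-c|^\theta\le C\|G(q)\|_q\qquad\text{whenever }q\in\mathcal K\text{ and }|F(q)-c|\le\eta .
\]

Fix a sample path with $e_k\to0$. By \eqref{descent}, $\Phi_k$ decreases to a limit $c$, and then $F(V^k)\to c$. Put $r_k=\Phi_k-c$. By \eqref{gradient}, there is $C'$ such that, for large $k$,
\[
r_k^\theta\le|F(V^k)-c|^\theta+e_k^\theta\le C'\sqrt{e_k}.
\]
Let $I_k$ be the indicator that $S_k$ contains the client with the largest excess $\cE_i^k(V^k)$, with ties broken by index. If $I_k=1$, then $r_k-r_{k+1}\ge e_k/(2n)$. Concavity of $t\mapsto t^{1-\theta}$ gives, for large $k$,
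\[
r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge\frac{1-\theta}{2nC'}\,I_k\sqrt{e_k}.
\]
This also holds when $r_k=0$, because then $I_ke_k=0$. Hence $\sum_kI_k\sqrt{e_k}<\infty$ almost surely. Now $e_k\le\Delta$ is $\mathcal F_k$-measurable and $\E_kI_k\ge p_{\min}$. Lemma~\ref{l:bc} therefore gives $\sum_k\sqrt{e_k}<\infty$ almost surely.

By \eqref{step} and Lemmas~\ref{l:geometry}(c) and~\ref{l:half}, $\|\log(V^{k+1}/V^k)\|_{V^k}$ is at most a constant times $\sqrt{e_k}$. So the sequence $V^k$ has finite length and converges to some $V^*\in\mathcal K$, which is stationary by \eqref{gradient}. Finally, $\Gamma_i^k(V^k)\to0$ implies $W_i^k,Z_i^k\to V^*$, and \eqref{identity} gives the limit of $Y_i^k$.
\end{proof}

\begin{theorem}[Round complexity]\label{t:rate}
Under the assumptions of Theorem~\ref{t:as}, for every $K\ge1$,
\[
\frac1K\sum_{k=1}^K\E\|G(V^k)\|_{V^k}^2\le\frac{10\,\bar\rho\,\Delta}{p_{\min}K}.
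\]
So a uniformly chosen iterate is $\epsilon$-stationary in mean square once $K\ge10\bar\rho\Delta/(p_{\min}\epsilon^2)$. If $0\le\ell_i\le B$ and $\rho_i=4000nB$, then $\mathcal O(n^3B^2/(p_{\min}\epsilon^2))$ rounds suffice, for every $d$ and $N$.
\end{theorem}

\begin{proof}
Combine \eqref{sum} and \eqref{gradient}. For bounded losses, use $\Delta\le3nB/2$.
\end{proof}

For log-concave likelihoods the convergence is linear, and the limit is the global minimizer.

\begin{theorem}[Linear convergence]\label{t:linear}
Suppose that Assumptions~\ref{a:loss}{\rm(B)} and~\ref{a:sampling} hold. Then $F$ has a unique minimizer $q^*$, with value $F^*$, and for every $K\ge0$,
\[
\tfrac12\E\,\cW_2(V^{K+1},q^*)^2\le\E F(V^{K+1})-F^*\le\Bigl(1-\frac{p_{\min}}{32(1+\bar\rho)(1+2\kappa)}\Bigr)^K(\Phi_1-F^*).
\]
With $\bar\rho=\mathcal O(1+\kappa)$, the right side is at most $\epsilon(\Phi_1-F^*)$ after $\mathcal O\bigl((1+\kappa)^2p_{\min}^{-1}\log(1/\epsilon)\bigr)$ rounds.
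\end{theorem}

\begin{proof}
Write $q=N(m,C^2)$ with $C\succ0$ block-diagonal. With $\xi\sim N(0,I)$,
\[
F(q)=\sum_i\E\ell_i(m+C\xi)+\tfrac12\bigl(\|m\|^2+\|C\|_F^2-d\bigr)-\log\det C .
\]
This function of $(m,C)$ is $1$-strongly convex and tends to infinity at the boundary of its domain. So it has a unique minimizer $(m^*,C^*)$. Stationarity and Lemma~\ref{l:convex} give $\Sigma_{q^*}^{-1}\succeq I$.

Fix $k\ge1$, write $V^k=N(m,C^2)$, and put $w^2=\|m^*-m\|^2+\|C^*-C\|_F^2$. Then $\cW_2(V^k,q^*)^2\le w^2\le2(F(V^k)-F^*)$, which proves the first inequality. Define
\[
C_\tau=C+\tau(C^*-C),\qquad q_\tau=N\bigl(m+\tau(m^*-m),\,C_\tau^2\bigr),\qquad t=\frac1{15(1+\bar\rho)s}.
\]
By \eqref{precision}, $C\succeq s^{-1/2}I$ and $\|C^*-C\|_{\rm op}\le\sqrt2$. So $C_\tau\succeq\frac12s^{-1/2}I$ for $|\tau|\le t$.

Consider $e(\tau)=\sum_i\cE_i^k(q_\tau)$ on $[-t,t]$. It is nonnegative, because Lemma~\ref{l:convex}, \eqref{talagrand} and \eqref{precision} give, for every $q\in\cQ$,
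\[
|D_{\ell_i}(q,Z_i^k)|\le L_i\bigl[\cW_2(q,W_i^k)^2+\cW_2(W_i^k,Z_i^k)^2\bigr]\le4L_i\Gamma_i^k(q).
\]
We bound its curvature term by term. The function $-\E_{q_\tau}\ell_i$ is concave in $\tau$. The second derivative of $\E_{q_\tau}\Pi_{Z_i^k}\ell_i$ is at most $L_iw^2$. That of $\KL(q_\tau\|W_i^k)$ is at most $2sw^2+4sw^2$, where the two terms come from $-\E_{q_\tau}\log W_i^k$ and $-\log\det C_\tau$. Hence $e(\tau)-\frac72\bar\rho sw^2\tau^2$ is concave, and
\[
e(t)\le e(t)+e(-t)\le2e_k+7\bar\rho s\,t^2w^2 .
\]
Since $V^k$ minimizes $\cL^k$, strong convexity of $F$ gives
\[
F(V^k)+e_k\le F(q_t)+e(t)\le F(V^k)-t\bigl(F(V^k)-F^*\bigr)-\frac{t(1-t)}2w^2+2e_k+7\bar\rho s\,t^2w^2 .
\]
We have $7\bar\rho st\le7/15\le(1-t)/2$. So $F(V^k)-F^*\le e_k/t$, and therefore $\Phi_k-F^*\le16(1+\bar\rho)s\,e_k$. Insert this in \eqref{expected}, iterate, and use $F(V^k)\le\Phi_k$.
\end{proof}

\section{Counterexamples}

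In our notation, PVI with damping $\gamma\in(0,1]$ \cite{bui,ashman} solves \eqref{local} exactly with $\rho_i=1$ and then sets
\begin{equation}\label{pvi}
Y_i^{k+1}=Y_i^k+\gamma\log(W_i^{k+1}/V^k)\quad(i\in S_k),\qquad \log V^{k+1}\equiv\log\pi_0+\sum_iY_i^{k+1}.
\end{equation}
The standard initialization is $Y_i^0=0$ and $V^0=\pi_0$. We call a schedule $(S_k)$ \emph{fair} if every client is active infinitely often. All examples have $d=1$.

\subsection{Comparison between Bayesian ADMM and PVI}

Let $\phi(x)=\sin2x-2e^{-3/2}\sin x$, and consider two clients with
\begin{equation}\label{sine}
\ell_1=\tfrac B3\bigl(\tfrac32+\phi\bigr),\qquad \ell_2=\tfrac B3\bigl(\tfrac32-\phi\bigr).
\end{equation}
Both losses take values in $[0,B]$. By Theorem~\ref{t:as}, Bayesian ADMM converges on this model when $\rho_1,\rho_2\ge8000B$. Damping cannot do the same for PVI.

\begin{theorem}\label{t:nofixed}
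On the model \eqref{sine}, run either PVI with $B\ge6$ and any $\gamma\in(0,1]$, or exact Bayesian ADMM with $\rho_1\le B/6$. For every initialization and fair schedule for which the iterates exist, $(V^k,Y_1^k,Y_2^k)$ has no limit in $\cQ\times(\cT/\R)^2$.
\end{theorem}

\begin{proof}
In both cases $\rho_1\le B/6$. Suppose that a limit $(V^*,Y_1^*,Y_2^*)$ exists. The increments of the multipliers vanish, so $W_i^k\to V^*$. The optimality condition of \eqref{local} gives $Y_i^*\equiv-\Pi_{V^*}\ell_i$. Since $\ell_1+\ell_2$ is constant, $Y_1^*+Y_2^*\equiv0$. Either server update then gives $V^*=\pi_0$.

The function $\phi$ is odd, and $\E_{\pi_0}[x\phi]=\E_{\pi_0}\phi'=2e^{-2}-2e^{-3/2}e^{-1/2}=0$. Hence $\Pi_{\pi_0}\phi=0$ and $Y_1^*\equiv0$. Passing to the limit in the minimality of $W_1^{k+1}$ gives
\[
\tfrac B3\,\E_q\phi+\rho_1\KL(q\|\pi_0)\ge0\qquad\text{for all }q\in\cQ .
\]
For $q=N(-\pi/4,1/4)$, however,
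\[
\E_q\phi=-e^{-1/2}+\sqrt2\,e^{-13/8}<-0.32,\qquad \KL(q\|\pi_0)=\tfrac12\bigl(\tfrac{\pi^2}{16}-\tfrac34+\log4\bigr)<0.63 .
\]
Since $0.32/3>0.63/6$, this is a contradiction.
\end{proof}

\subsection{PVI on log-concave models}\label{s:logconcave}

For smooth convex losses, \eqref{model} and every local problem of PVI have a unique solution. PVI can still cycle.

\begin{theorem}\label{t:cycle}
Consider PVI with two clients and the standard initialization.
\begin{enumerate}[label={\rm(\alph*)}]
\item There are convex losses, bounded below and with $8$-Lipschitz derivatives, on which $V^k$ fails to converge for $\gamma=1$ under every fair schedule.
\item For every $\gamma\in(0,1)$, there are convex losses, bounded below and with Lipschitz derivatives, on which $V^k$ fails to converge under the schedule $1,2,1,2,\dots$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\ell_i(x)=R^2f_i(x/R)$ with $R$ large. Each $f_i$ will be convex and continuously differentiable, with finitely many quadratic pieces. Define quadratics $Q_i$, modulo constants, by $-Y_i(Ry)\equiv R^2Q_i(y)$.

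We compare PVI with an \emph{ideal iteration} started from $Q_1=Q_2=0$. In it, an active client $i$ finds the minimizer $y^*$ of $f_i(y)+Q_{3-i}(y)+y^2/2$. It then replaces $Q_i$ by $(1-\gamma)Q_i+\gamma Q$, where $Q$ is the piece of $f_i$ at $y^*$.

\emph{Claim.} Suppose that each $y^*$ is at distance at least $\eta>0$ from the breakpoints of the corresponding $f_i$. Let $\epsilon>0$ be small, and let $R$ exceed a bound depending only on $f_1,f_2,\eta,\epsilon$. Then the coefficients of the actual $Q_i$ stay within $\epsilon$ of the ideal ones in all rounds.

We prove the claim by induction on the round. The ideal $Q_i$ are convex combinations of finitely many convex quadratics, so they and the points $y^*$ are bounded. The optimality condition of \eqref{local} and \eqref{pvi} give, with $W=W_i^{k+1}$,
\[
\log W\equiv\log\pi_0+Y_{3-i}^k-\Pi_W\ell_i,\qquad Y_i^{k+1}\equiv(1-\gamma)Y_i^k-\gamma\Pi_W\ell_i .
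\]
By Lemma~\ref{l:convex}, the actual $Q_i$ are therefore convex, the local problems have solutions, and $W=N(R\mu,v)$ with $v\le1$. Put $\zeta=\mu+\sqrt v\,\xi/R$ with $\xi$ standard normal. By the proof of Lemma~\ref{l:convex}, the quadratic $R^{-2}(\Pi_W\ell_i)(Ry)$ has slope $\E f_i'(\zeta)$ at $\mu$ and second derivative $\E f_i''(\zeta)$. In particular,
\[
\E f_i'(\zeta)+Q_{3-i}'(\mu)+\mu=0,
\]
where $Q_{3-i}$ is the actual quadratic. Since $f_i'$ is Lipschitz and the ideal objective is $1$-strongly convex, $|\mu-y^*|=\mathcal O(\epsilon+1/R)$. We choose $\epsilon$ and $R$ so that this is at most $\eta/2$. Then $f_i=Q$ within $\eta/2$ of $\mu$, while $\zeta$ has variance at most $R^{-2}$. So the coefficients of the rescaled projection are within $\epsilon$ of those of $Q$ for large $R$, uniformly over the rounds. Averaging with weights $1-\gamma$ and $\gamma$ preserves this bound, which proves the claim.

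The mean of $V^k$ is $R$ times the minimizer of $Q_1+Q_2+y^2/2$. It therefore suffices to show that this minimizer keeps making jumps of a fixed size in the ideal iteration. Let $h_{g,\delta}$ be the Huber function, with derivative $gy/\delta$ for $|y|\le\delta$ and $g\operatorname{sign}(y)$ otherwise.

(a) Take
\[
f_1(y)=4(|y|-1)_+^2+3y,\qquad f_2(y)=h_{2,1/4}(y)-3y+4(y-2)_+^2 .
\]
For $a,b\in\{-1,1\}$, put $Q_1^a=4(y-a)^2+3y$ and $Q_2^b=(2b-3)y$. The ideal responses are as follows.
\[
\begin{array}{c|c|c|c}
\text{active client}&\text{other quadratic}&y^*&\text{new quadratic}\\\hline
1&0&-11/9&Q_1^{-1}\\
1&Q_2^b&-10b/9&Q_1^{-b}\\
2&0&1&Q_2^{1}\\
2&Q_1^a&2a/3&Q_2^{a}
\end{array}
\]
The claim applies with $\eta=1/9$ for every schedule. Client 1 sets $a=-b$ and client 2 sets $b=a$, so no pair $(a,b)$ is fixed by both. Under a fair schedule the pair changes infinitely often. The server's minimizer is $(8a-2b)/9$, which moves by at least $4/9$ at each change.

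(b) Put $\theta=1-\gamma$ and $g=2(1+\theta)/\gamma>2$. Choose $H>0$ with $(H\gamma^2-2-g)/(1+H)\ge\gamma^2/2$, and take
\[
f_1(y)=\tfrac H2(|y|-1)_+^2+2y,\qquad f_2(y)=h_{g,\gamma^2/4}(y)-2y .
\]
Let $u_0=0$ and $u_j=\theta u_{j-1}+\gamma(-1)^j$. Then $(-1)^ju_j=\gamma(1-(-\theta)^j)/(1+\theta)\ge\gamma^2$ for $j\ge1$. We show by induction that, after $j$ passes,
\[
Q_1-2y\equiv\tfrac H2(1-\theta^j)y^2-(Hu_j+2\theta^j)y,\qquad Q_2+2y\equiv2(-1)^jy .
\]
This holds for $j=0$. In pass $j$, client 1 finds $y^*=(-1)^j(H+2)/(H+1)$ and uses the piece $\frac H2(y-(-1)^j)^2+2y$. This gives the first formula. Client 2 then finds a point of sign $(-1)^j$ and magnitude at least $(H\gamma^2-2-g)/(1+H)\ge\gamma^2/2$. It uses the piece $((-1)^jg-2)y$, and $\gamma g-2\theta=2$ gives the second formula.

The claim applies with $\eta=\min\{1/(H+1),\gamma^2/4\}$. After pass $j$, the server's minimizer has sign $(-1)^j$ and magnitude at least $(H\gamma^2-4)/(1+H)\ge\gamma^2/2$.
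\end{proof}

\subsection{Effect of the penalty parameter}\label{s:penalty}

For two clients with losses in $[0,B]$, Theorems~\ref{t:as} and~\ref{t:nofixed} place the threshold for the penalty between $B/6$ and $8000B$. For convex losses with $L$-Lipschitz gradients, the next result and Theorem~\ref{t:linear} place it between $L/2$ and $200L$.

\begin{theorem}
Let $0<\rho<L/2$. There are four nonnegative convex losses with $L$-Lipschitz derivatives such that exact Bayesian ADMM, with $\rho_i=\rho$ and full participation, has a local problem that is unbounded below in its second round.
\end{theorem}

\begin{proof}
Choose $R$ with $L\,\mathbb P(|\xi|\le R)>2\rho$ for a standard normal $\xi$. Let $\ell_1=h_{LR,R}$ and $\ell_2=\ell_3=\ell_4=0$. By uniqueness and symmetry $W_1^1$ has mean zero, and its variance is at most $1$. Hence $H:=-(Y_1^1)''=\E_{W_1^1}\ell_1''>2\rho$. The other clients return the prior, so \eqref{server} gives $V^1$ the precision $1+2H/(1+4\rho)$.

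At $q=N(m,1)$, the next objective \eqref{local} of client 1 is
\[
\frac12\Bigl(\rho+\frac{2\rho H}{1+4\rho}-H\Bigr)m^2+\mathcal O(1+|m|),
\]
because $\ell_1$ grows linearly. The factor in parentheses is less than $\rho-H/2<0$.
\end{proof}

\section{Conclusion}

Updating the multiplier on the client turns it into a natural gradient at a known point, and this gives Bayesian ADMM a Lyapunov function that decreases whichever clients take part. We used it to prove convergence for nonsmooth, nonconvex losses and a dimension-free linear rate for smooth log-concave likelihoods. PVI has neither guarantee, and for general losses damping does not restore convergence.

Several questions remain. Our theorems assume exact Gaussian expectations, whereas implementations use Monte Carlo estimates. We do not claim that the rates, or the dependence of the penalty on the number of clients, are optimal. Finally, the model in Theorem~\ref{t:cycle}(b) depends on $\gamma$. We do not know whether PVI converges on each fixed log-concave model once $\gamma$ is small enough for that model.

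\end{document}
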